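# Context-Specific Independence from Disjoint Ancestral Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Boutilier, Friedman, Goldszmidt and Koller introduced *CSI-separation*, a graphical test for independencies that hold in a Bayesian network when some variables take specified values. We give a short proof of their main theorem, that the test is sound. The proof starts from the definition of an active path and does not assume the soundness of d-separation. A single reachability argument splits the evidence between two disjoint ancestral sets, and the independence follows by multiplying out. No moral graph, independence axioms or rerouting of paths is needed. Their companion completeness theorem is known to fail when the domains of the variables are prescribed. We prove it when each variable has one value that no local context mentions, which can always be arranged by adding a value to each domain.

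## 1 Introduction

Much of the appeal of a Bayesian network (BN) is that questions about independence can be answered from its graph. Boutilier et al. [1] extended this to *context-specific independence* (CSI). Suppose that a node $V$ has three binary parents $K$, $X$ and $Y$, all of them roots. Suppose also that its conditional probability table (CPT) ignores $Y$ when $K=0$ and ignores $X$ when $K=1$. In the context $K=0$ the arc $Y\to V$ is *vacuous*. Once it is deleted, d-separation reports that $X$ and $Y$ are independent given $V$. Theorem 2.4 of [1] asserts that every conclusion reached in this way is correct. Our aim is to prove this as directly as possible.

The theorem is stated in [1] without proof. The usual argument builds a second network that agrees with the first in the given context, and applies the soundness of d-separation to it; see [11, Section 5.3] for the theorem and [13, Lemma S1] for a recent version of the argument. Nearly all the work is then in the d-separation theorem. Verma and Pearl [17] prove that theorem by induction, using the semi-graphoid axioms. The shorter proof of Lauritzen et al. [12] restricts the graph to the ancestors of the query and the evidence, moralizes it, and factorizes over the result. It must then convert a path in the moral graph into an active path. This involves restoring colliders, deciding whether each leads to the evidence or to one side of the query, and rerouting the path accordingly.

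We avoid this conversion. We search outward from one side of the query, and step from a parent to a child only if the child is an ancestor of the *evidence*. Every collider met in this way is already open, so the path needs no repair. The only probabilistic fact required is that disjoint ancestral sets are independent.

Section 2 contains the definitions and the whole proof of soundness. Section 3 treats the completeness statement, Theorem 2.5 of [1]: we recall why it is false for fixed domains and prove a corrected form. Section 4 discusses related work. No proof below depends on a cited result.

## 2 CSI-Separation and Ancestral Sets

Let $B$ be a directed acyclic graph on a finite set of variables with finite domains. Sets of variables and assignments to them are written in boldface, and $\mathbf u_{\mathbf R}$ is the restriction of $\mathbf u$ to the variables in $\mathbf R$. A *row* of $V$ is an assignment to its parents $\Pi_V$. A CPT $\theta_V$ gives a distribution on $V$ for each row; zero entries are allowed. A family of CPTs defines the distribution

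$$P(\mathbf u)=\prod_V\theta_V(\mathbf u_V\mid\mathbf u_{\Pi_V}).$$

Every node counts as its own ancestor, and $An(\mathbf R)$ is the set of ancestors of nodes in $\mathbf R$. A set is *ancestral* if it contains the parents of all its members. The marginal on an ancestral set is the product of that set's CPTs: sum out the other variables, children before parents, and each contributes a factor of 1. If $\mathbf S$ and $\mathbf T$ are disjoint and ancestral, applying this to $\mathbf S$, $\mathbf T$ and $\mathbf S\cup\mathbf T$ gives

$$P(\mathbf s,\mathbf t)=P(\mathbf s)\,P(\mathbf t).\tag{1}$$

A *path* is a sequence of distinct nodes, each joined to the next by an arc in either direction. An interior node is a *collider* if both of its arcs on the path point to it. The path is *active* given $\mathbf E$ if every collider is in $An(\mathbf E)$ and no other node of the path is in $\mathbf E$. Two sets are *d-separated* given $\mathbf E$ if no active path joins them.

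**Definition 2.1:** A *local statement* is a pair $(W\to V,\mathbf d)$, where $W\to V$ is an arc and $\mathbf d$ assigns values to some of the other parents of $V$. A CPT for $V$ *respects* the statement if it gives the same distribution to any two rows that extend $\mathbf d$ and differ only at $W$. For a set $\mathcal I$ of local statements, $P$ is *consistent* with $(B,\mathcal I)$ if it is defined by CPTs that respect $\mathcal I$.

This is the row-by-row test described in [1].¹ A statement about several parents amounts to one statement for each.

**Definition 2.2:** Let $\mathbf X,\mathbf Y,\mathbf Z,\mathbf C$ be disjoint, and let $\mathbf c$ be an assignment to $\mathbf C$, called the *context*.

- We write $I_c(\mathbf X;\mathbf Y\mid\mathbf Z,\mathbf c)$ if $P(\mathbf x\mid\mathbf y,\mathbf z,\mathbf c)=P(\mathbf x\mid\mathbf z,\mathbf c)$ whenever $P(\mathbf y,\mathbf z,\mathbf c)>0$.
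- An arc $W\to V$ with $W\notin\mathbf C$ is *vacuous* if every CPT for $V$ that respects $\mathcal I$ also respects $(W\to V,\mathbf c_{\Pi_V})$. Deleting all vacuous arcs gives the graph $B(\mathbf c)$.²
- $\mathbf X$ is *CSI-separated* from $\mathbf Y$ given $\mathbf Z$ in context $\mathbf c$ if they are d-separated in $B(\mathbf c)$ given $\mathbf Z\cup\mathbf C$.

Put $\mathbf E=\mathbf Z\cup\mathbf C$, and let $G$ be $B(\mathbf c)$ with all arcs leaving $\mathbf E$ deleted. In the next lemma, parents, children and ancestors are taken in $G$.

**Lemma 2.3:** *If $\mathbf X$ is CSI-separated from $\mathbf Y$ given $\mathbf Z$ in context $\mathbf c$, then $G$ has disjoint ancestral sets $\mathbf S\supseteq\mathbf X$ and $\mathbf T\supseteq\mathbf Y$ whose union contains $\mathbf E$.*

**Proof:** Let $\mathbf A=An(\mathbf E)$. A *step* goes from a node to a parent, or to a child that lies in $\mathbf A$. Let $\mathbf S$ be the set of nodes reachable from $\mathbf X$ in zero or more steps, and let

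$$\mathbf T=An(\mathbf Y)\cup(\mathbf A\setminus\mathbf S).$$

Then $\mathbf S$ is ancestral and $\mathbf E\subseteq\mathbf A\subseteq\mathbf S\cup\mathbf T$. A node of $\mathbf A$ with a parent in $\mathbf S$ is itself in $\mathbf S$. Hence $\mathbf A\setminus\mathbf S$ is ancestral, and so is $\mathbf T$.

It remains to show that $\mathbf S$ misses $An(\mathbf Y)$. If not, take a shortest sequence of steps from $\mathbf X$ to $An(\mathbf Y)$, and continue along a directed path to $\mathbf Y$. No node is repeated, since the first part meets $An(\mathbf Y)$ only at its last node and the second part stays inside $An(\mathbf Y)$. Every collider is interior to the first part and is entered by a step to a child, so it lies in $\mathbf A$. Every other interior node has an outgoing arc in $G$, so it is not in $\mathbf E$. As $G$ is a subgraph of $B(\mathbf c)$, the path is active in $B(\mathbf c)$, a contradiction. ∎

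In the opening example, with context $K=0$ and $\mathbf Z=\{V\}$, the only arc of $G$ is $X\to V$. The lemma gives $\mathbf S=\{X,V\}$ and $\mathbf T=\{Y,K\}$.

**Theorem 2.4** (Theorem 2.4 of [1])**:** *Let $P$ be consistent with $(B,\mathcal I)$. If $\mathbf X$ is CSI-separated from $\mathbf Y$ given $\mathbf Z$ in context $\mathbf c$, then $I_c(\mathbf X;\mathbf Y\mid\mathbf Z,\mathbf c)$ holds in $P$. In the terminology of [1], $(B,\mathcal I)$ is a CSI-map of $P$.*

**Proof:** Fix $\mathbf z$, put $\mathbf e=(\mathbf z,\mathbf c)$, and choose a full assignment $\mathbf u^*$ extending $\mathbf e$. In each CPT, fix every parent whose arc is missing from $G$ at its value in $\mathbf u^*$. The resulting CPTs define a distribution $Q$ on the network $G$.

If $\mathbf u$ extends $\mathbf e$, then $P(\mathbf u)=Q(\mathbf u)$, factor by factor. Indeed, the missing parents in $\mathbf E$ already have their values from $\mathbf u^*$. The other missing parents are tails of vacuous arcs, so they can be changed to those values one at a time without altering the factor.

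Take $\mathbf S$ and $\mathbf T$ from Lemma 2.3. Applying (1) to $Q$ and marginalizing gives

$$P(\mathbf x,\mathbf y,\mathbf e)=Q(\mathbf x,\mathbf y,\mathbf e)=Q(\mathbf x,\mathbf e_{\mathbf S})\,Q(\mathbf y,\mathbf e_{\mathbf T}).$$

When $P(\mathbf y,\mathbf e)>0$, dividing by the sum over $\mathbf x$ yields $P(\mathbf x\mid\mathbf y,\mathbf e)=Q(\mathbf x\mid\mathbf e_{\mathbf S})$. This does not depend on $\mathbf y$, so it equals $P(\mathbf x\mid\mathbf e)$. ∎

---

¹ Two weaker readings would make soundness false. Marginal independence from each parent is not enough: let $V$ be the exclusive-or of two independent fair coins. Comparing only rows of positive probability is not enough either: let $V$ and both of its parents be copies of one fair coin. In each case both arcs into $V$ would be deleted.

² We delete every arc whose vacuity follows from $\mathcal I$, whether or not it is listed there. Soundness for this test implies soundness for any test that deletes fewer arcs. Whether arcs leaving $\mathbf C$ are deleted has no effect on d-separation given $\mathbf Z\cup\mathbf C$.

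## 3 Perfect CSI-Maps

We now ask whether the test misses anything. The pair $(B,\mathcal I)$ is a *perfect CSI-map* of $P$ if the $I_c$ statements true in $P$ are exactly those given by CSI-separation. Theorem 2.5 of [1] asserts that a consistent $P$ with this property always exists. With the domains fixed this is false, as Koller and Friedman observe [11, Section 5.3].

Their counterexample is essentially our opening network, with

$$\mathcal I=\{(Y\to V,\,K=0),\ (X\to V,\,K=1)\}.$$

By Theorem 2.4, every consistent distribution makes $X$ and $Y$ independent given $V$ in each of the contexts $K=0$ and $K=1$. Since $K$ is binary, they are independent given $\{V,K\}$ in the empty context. In that context, however, neither arc is vacuous: consider the CPT that copies $X$ when $K=0$ and copies $Y$ when $K=1$. So the path $X\to V\leftarrow Y$ is active.

The example works because the contexts in $\mathcal I$ exhaust the domain of $K$. We show that every counterexample must exhaust some domain. Throughout this section, each variable has at least two values.

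**Definition 3.1:** A value $w$ of $W$ is *spare* if no context $\mathbf d$ occurring in $\mathcal I$ assigns $w$ to $W$.

**Theorem 3.2:** *If every variable has a spare value, then $(B,\mathcal I)$ is a perfect CSI-map of some strictly positive distribution consistent with it.*

Thus Theorem 2.5 of [1] does hold for every $(B,\mathcal I)$ if the domains may be chosen along with the distribution. Add one new value to each domain, and read Definition 2.2 over the enlarged domains.

### 3.1 Spare Values and Gates

Fix a context $\mathbf c$. Name the values so that $\mathbf c$ assigns 0 to every variable in $\mathbf C$, and 0 is spare for every other variable. Call some other value of each variable 1. We first show that $\mathcal I$ always permits a node to test whether its remaining parents are all 0.

**Lemma 3.3:** *Let $\alpha$ and $\beta$ be distributions on $V$. There is a CPT for $V$ that respects $\mathcal I$ and, on rows agreeing with $\mathbf c$, equals $\alpha$ if all parents of $V$ in $B(\mathbf c)$ are 0 and equals $\beta$ otherwise.*

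**Proof:** A statement $(W\to V,\mathbf d)$ in $\mathcal I$ permits a *move* at any row extending $\mathbf d$: overwrite $W$ with any value. Moves are reversible, and a CPT respects $\mathcal I$ exactly when no move changes the distribution it gives. Assign $\alpha$ to the rows reachable by moves from the all-zero row, and $\beta$ to the rest. This CPT respects $\mathcal I$.

Consider a row agreeing with $\mathbf c$ in which all parents in $B(\mathbf c)$ are 0. It differs from the all-zero row only at tails of vacuous arcs, so it receives $\alpha$.

For the other rows agreeing with $\mathbf c$, it suffices to show that if a sequence of moves from the all-zero row overwrites some $W\notin\mathbf C$, then $W\to V$ is vacuous. The same sequence of overwrites is permitted from *any* row agreeing with $\mathbf c$. To see this, consider the context $\mathbf d$ permitting a move in the original run. A variable outside $\mathbf C$ that has not yet been overwritten still has its spare value, so it cannot occur in $\mathbf d$. Every other variable has the same value in both runs.

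Two rows that agree with $\mathbf c$ and differ only at $W$ are therefore moved to the same row. Hence $W\to V$ is vacuous. ∎

### 3.2 Chains of Common Ancestors

These CPTs are enough to realize any dependence that the graph allows.

**Lemma 3.4:** *If $\mathbf X$ is not CSI-separated from $\mathbf Y$ given $\mathbf Z$ in context $\mathbf c$, then some distribution consistent with $(B,\mathcal I)$ violates $I_c(\mathbf X;\mathbf Y\mid\mathbf Z,\mathbf c)$.*

**Proof:** Define $\mathbf E$ and $G$ as in Section 2, and let $\mathbf e$ assign 0 to all of $\mathbf E$. A *chain* is a sequence

$$N_0,\,W_1,\,N_1,\,\dots,\,W_k,\,N_k$$

in which $N_0\in\mathbf X$, $N_k\in\mathbf Y$, the other $N_i$ lie in $\mathbf E$, and $W_i$ is a common ancestor of $N_{i-1}$ and $N_i$ in $G$.

An active path in $B(\mathbf c)$ yields a chain. No arc of the path leaves $\mathbf E$, so the path lies in $G$. Its colliders cut it into pieces, each containing a common ancestor of its two ends. Replace each collider by the first node of $\mathbf E$ on a directed path from it to $\mathbf E$.

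Choose a chain with $k$ minimal. Then the $N_i$ are distinct, and

$$W_i\text{ is an ancestor of }N_j\text{ in }G\iff j\in\{i-1,i\},\tag{2}$$

since otherwise the chain could be shortened. In particular the $W_i$ are distinct. None is in $\mathbf E$, because a node of $\mathbf E$ is an ancestor only of itself.

Define a distribution $Q$ on the network $G$ as follows. Here OR is 1 if some input is nonzero, and is 0 otherwise.

- Each node outside $\mathbf E$ is the OR of its parents. The node $W_i$ has an independent fair coin $r_i$ as an extra input.
- For $0<i<k$, the node $N_i$ is the negation of the OR of its parents.
- Every other node of $\mathbf E$ is constantly 0.

Each of these CPTs depends only on whether all parents in $G$ are 0. The additional parents in $B(\mathbf c)$ lie in $\mathbf E$, and so are 0 under $\mathbf e$. By Lemma 3.3, some $P$ consistent with $(B,\mathcal I)$ therefore agrees with $Q$ on all assignments extending $\mathbf e$.

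Under $Q$, a node outside $\mathbf E$ is the OR of the coins at its ancestors. By (2), $N_0=r_1$, $N_k=r_k$, and $N_i=\neg(r_i\vee r_{i+1})$ for $0<i<k$. So $\mathbf e$ holds exactly when no two consecutive coins are both 0, and

$$\Big(P(N_0=a,\ N_k=b,\ \mathbf e)\Big)_{a,b\in\{0,1\}}=2^{-k}\begin{pmatrix}0&1\\1&1\end{pmatrix}^{k-1}.$$

This matrix is nonsingular, whereas $I_c(\mathbf X;\mathbf Y\mid\mathbf Z,\mathbf c)$ would force its rank to be at most 1. ∎

We combine these distributions by the polynomial argument of Meek [14].

**Proof of Theorem 3.2:** An $I_c$ statement holds exactly when all the differences

$$P(\mathbf x,\mathbf y,\mathbf z,\mathbf c)\,P(\mathbf z,\mathbf c)-P(\mathbf x,\mathbf z,\mathbf c)\,P(\mathbf y,\mathbf z,\mathbf c)$$

vanish. List the finitely many statements not given by CSI-separation. For the $j$th, Lemma 3.4 provides a family $\theta^j$ of CPTs respecting $\mathcal I$, and a difference $\Delta_j$ that is nonzero at $\theta^j$. Let $\theta^0$ be the family of uniform CPTs, and put

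$$\theta(\lambda)=\theta^0+\sum_j\lambda_j(\theta^j-\theta^0).$$

Each $\Delta_j(\theta(\lambda))$ is a polynomial in $\lambda$ that is nonzero at the $j$th unit vector. Their product is thus a nonzero polynomial, and it is nonzero at some point of the open set where all $\lambda_j>0$ and $\sum_j\lambda_j<1$. At that point $\theta(\lambda)$ is a strictly positive family of CPTs respecting $\mathcal I$. Its distribution violates every listed statement, and satisfies all the others by Theorem 2.4. ∎

## 4 Concluding Remarks

Soundness of CSI-separation follows from one reachability argument and equation (1), for arbitrary finite domains and without a positivity assumption. Completeness fails for some fixed domains and holds when each variable has a spare value. When $\mathcal I$ is empty every value is spare, so the proofs also give the classical soundness and completeness of d-separation for discrete networks [8, 14, 17].

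Several ingredients come from earlier work. Deleting the arcs that leave the evidence is the pruning operation described by Darwiche [5]. The conclusion of Lemma 2.3 is essentially the *topological separation* of De Lara, Chancelier and Heymann. They relate it to d-separation through a calculus of binary relations developed in a companion paper [2, 6], and use it to derive independence [10]. Garrabrant et al. [7] likewise explain independence by disjoint sources of randomness. The set $\mathbf S$ is in effect the set of nodes whose CPTs are marked as needed by the algorithms of Geiger, Verma and Pearl [9] and Shachter [16].

Our contribution to soundness is the short direct proof that this set and $An(\mathbf Y)\cup(\mathbf A\setminus\mathbf S)$ give the required split. Proofs that connect nodes throughout $An(\mathbf X\cup\mathbf Y\cup\mathbf E)$ must deal separately with colliders that lead only to $\mathbf X$ or to $\mathbf Y$; see [12], or [3, Section 7.C] for a recent account. Those cases do not arise in Lemma 2.3.

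The classes of rows in Lemma 3.3 are the merged rules of Pensar et al. [15]. Chains of common ancestors appear in [2], and in the work of Zhang et al. [18] on unblocked ancestors. The classical completeness construction [8] isolates a singly connected subnetwork. Lemma 3.4 does not need to, because an OR gate is unaffected when the same coin reaches it along several routes. We know of no earlier statement of the spare-value condition.

For domains without spare values, Corander et al. [4] show that deciding which independencies follow from a graph and its local statements is coNP-hard. It would be interesting to know how the difficulty grows with the number of variables whose domains are exhausted.
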